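# Inference in a Fixed Two-Variable Relational Credal Network Is NP^PP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inference in a relational credal network that is fixed in advance. Inference with strong extensions is known to be $\mathrm{NP}^{\mathrm{PP}}$-complete when the input contains a propositional network or a database of facts. We show that it remains so for a single network with two logical variables, no evidence, and one imprecise relation, whose probability interval can be any nondegenerate rational interval. The input is only the domain size and one probability value. Inference in the same network is polynomial if the interval is shrunk to a point. With the domain size as the sole input, we obtain completeness for tally $\mathrm{NP}^{\mathrm{PP}}$ and, in binary notation, for $\mathrm{NEXP}^{\mathrm{PP}}$. Two-variable networks remain polynomial when imprecision is confined to unary relations.

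## 1 INTRODUCTION

This paper examines what a small amount of imprecision does to the cost of inference in relational probabilistic models.

Relational credal networks were proposed by Cozman, de Campos, Ide and Rocha, who showed that inference in the associated propositional networks is $\mathrm{NP}^{\mathrm{PP}}$-complete [3, Theorem 2]. Detailed proofs and results for special topologies followed [5, 16]. These reductions write a hard instance into the graph and its tables. Later work fixed the relational model and allowed the data to vary [2, 4], so that the instance is written into a list of ground facts.

Neither kind of reduction applies to a fixed model whose individuals are all interchangeable. For precise models this symmetry is very useful: with two logical variables, inference is polynomial in the size of the domain [1, 19, 20]. One may therefore ask whether symmetry also removes the hardness of credal inference. We show that it does not. An arbitrarily narrow interval on one binary relation takes a fixed two-variable model from P to $\mathrm{NP}^{\mathrm{PP}}$-completeness.

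Section 2 gives definitions and reviews related work. Section 3 presents the completeness theorems, and Section 4 builds the networks they use. Section 5 shows that the hypotheses are sharp in several respects. An example appears in Section 6, and Section 7 concludes.

## 2 RELATIONAL CREDAL NETWORKS AND LIFTED INFERENCE

We use the specification scheme of Cozman and Mauá [4]. A *relational credal network* is a directed acyclic graph whose nodes are relation symbols, possibly of arity zero. Each root carries a probability interval with rational endpoints. A root is *imprecise* if its endpoints differ, and *fair* if both are $1/2$. Every other node carries a *definition*, a first-order formula with equality over its parents. Quantifiers are special cases of the Max and NoisyOR combination functions, so these networks belong to the language of [3]. A network is *two-variable* if all arities are at most two and the definitions use only the variables $x$ and $y$.

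A domain $D=\{1,\dots,N\}$ yields a propositional credal network with one node per ground atom, as in [3]. Its strong extension is the convex hull of the *endpoint distributions*. In such a distribution the root atoms are independent, and the probability of each is an endpoint of its interval, chosen atom by atom.

We allow precise roots to have a symbolic probability $\alpha$, supplied with the input. Each network has a query node $\mathsf q$ of arity zero. We write $\overline P_{N,\alpha}(\mathsf q)$ for its upper probability, which is the maximum of $P(\mathsf q)$ over the endpoint distributions. Each fixed network $\mathcal N$ defines a decision problem:

**INF($\mathcal N$):** given $N\ge1$ in unary and a rational $\alpha\in[0,1]$ in binary, is $\overline P_{N,\alpha}(\mathsf q)>1/2$?

This problem is in $\mathrm{NP}^{\mathrm{PP}}$. One guesses an endpoint for each of the polynomially many root atoms, and a PP query compares $P(\mathsf q)$ with $1/2$. Throughout, reductions are polynomial-time many-one reductions.

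We rely on three published results.

**(F1)** Give each relation symbol two rational weights, one for its true atoms and one for its false atoms. Weigh a structure by the product of the weights of its atoms. For a fixed two-variable sentence with equality, the total weight of its models on $D$ is computable in time polynomial in $N$ and in the bit length of the weights [1, 19, 20].

**(F2)** An isomorphism-closed class of finite structures over a fixed nonempty relational vocabulary is in NP if and only if it is definable in existential second-order logic [6].

**(F3)** For each $L\in\mathrm{NP}^{\mathrm{PP}}$ there are a polynomial $p$ and a language $L'\in\mathrm{PP}$ such that $x\in L$ if and only if $(x,y)\in L'$ for some $y\in\{0,1\}^{p(|x|)}$ [18]. The problem E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-complete [15].

An algorithm with the running time in (F1) is called *domain-lifted* [10, 13]. The closest earlier lower bounds for symmetric models concern precise probabilities. Jaeger used first-order spectra to rule out lifted inference in rich languages, assuming ETIME $\neq$ NETIME [9, 10]. Beame et al. found a three-variable sentence whose counting problem is complete for $\#\mathrm P_1$, the unary version of #P [1]. Two variables suffice for $\#\mathrm P_1$-hardness if one adds two linear orders [12] or a unary function [14]. Our networks have none of these features, and all their precise counterparts are tractable.

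## 3 INFERENCES IN A FIXED NETWORK

Fix rationals $0\le l<u\le1$. Call a two-variable network *basic* if:

- one binary root $\mathsf r$ has the interval $[l,u]$;
- two roots $\mathsf b_1,\mathsf b_2$ of arity zero have probability $\alpha$, and all other roots are fair;
- the only non-root is $\mathsf q$, defined by a Boolean combination of sentences $\exists x\exists y\,\psi$ with $\psi$ quantifier-free.

Our main result is:

**Theorem 1** *For all rationals $0\le l<u\le1$ there is a basic network $\mathcal N$ such that INF($\mathcal N$) is $\mathrm{NP}^{\mathrm{PP}}$-complete. If $[l,u]$ is replaced by any one of its rational points, the problem is in P.*

If the definition of $\mathsf q$ is expanded into two-input gates, we get a Boolean credal network with $O(N^2)$ nodes. It is determined by $N$, apart from the common prior of two roots. Thus the hardness in Theorem 2 of [3] already holds on one sequence of graphs, with only one number left to choose. It also follows that INF is polynomial for all two-variable networks if and only if P = PP.

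The proof uses Boolean circuits made of two-input NOR gates. The *bias* of a wire is $P(1)-P(0)$ under uniformly random inputs. From biases $\mu$ and $\mu'$ we can produce the bias $(\mu+\mu')/2$, by letting a fresh input select one of the two circuits. We can produce $\mu\mu'$ by testing two circuits with disjoint inputs for equal outputs. Any multiple of $2^{-i}$ in $[-1,1]$ is the bias of a comparator circuit of size polynomial in $i$.

For each $L\in\mathrm{NP}^{\mathrm{PP}}$ there are then a polynomial $p_0$ and polynomial-time constructible circuits, indexed by $x$ and $y\in\{0,1\}^{p_0(|x|)}$, whose output biases satisfy

$$|\mu(x,y)|\ge2^{-p_0(|x|)},\qquad x\in L\iff \mu(x,y)>0\text{ for some }y.\tag{1}$$

Indeed, (F3) gives circuits with the second property. If such a circuit has $i\geq1$ inputs, its bias $\mu$ is a multiple of $2^{1-i}$. Replacing $\mu$ by $(\mu-2^{-i})/2$ and padding $y$ gives the first property too.

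Let $B_0=(1-\alpha)^2$, $B_1=2\alpha(1-\alpha)$ and $B_2=\alpha^2$, so that $B_j=P(\mathsf b_1+\mathsf b_2=j)$. For a circuit $C$ with three output wires, of biases $\mu_0,\mu_1,\mu_2$, put

$$\Phi_C(\alpha)=B_0\mu_0+B_1\mu_1+B_2\mu_2 .$$

The next lemma says that a fixed network can search through any uniform family of circuits. It is proved in Section 4.

**Lemma 1** *Let $p$ be a polynomial with nonnegative integer coefficients. Let $C_{s,w}$, for $w\in\{0,1\}^{p(s)}$, be three-output circuits constructible in polynomial time from $(1^s,w)$. There are a basic network and a polynomial $N(s)$ with nonnegative integer coefficients such that, for all $s$ and $\alpha$,*

$$\max_w\Phi_{C_{s,w}}(\alpha)\ge2^{-p(s)}\ \Longrightarrow\ \overline P_{N(s),\alpha}(\mathsf q)>1/2,$$

$$\max_w\Phi_{C_{s,w}}(\alpha)\le-2^{-p(s)}\ \Longrightarrow\ \overline P_{N(s),\alpha}(\mathsf q)<1/2.$$

*Proof of Theorem 1.* Membership was noted in Section 2. The claim about point intervals follows from (F1), with weights $(\pi,1-\pi)$ for a root of probability $\pi$.

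For hardness, take an $\mathrm{NP}^{\mathrm{PP}}$-complete $L\subseteq\{0,1\}^*$ and circuits as in (1). Put $p(s)=p_0(s)+2s+2$. Read a string $w$ of length $p(s)$ as $x\in\{0,1\}^s$, followed by $y\in\{0,1\}^{p_0(s)}$ and unused bits. Let $a=a(x)$ be the binary fraction $0.x$. Build $C_{s,w}$ with output biases

$$\mu_j=\tfrac12\left(2^{-2s-1}\mu(x,y)-e_j\right),\qquad (e_0,e_1,e_2)=\left(a^2,\,-a(1-a),\,(1-a)^2\right).$$

Since $\sum_jB_je_j=((1-\alpha)a-\alpha(1-a))^2=(\alpha-a)^2$, we have

$$\Phi_{C_{s,w}}(\alpha)=2^{-2s-2}\mu(x,y)-\tfrac12(\alpha-a(x))^2 .$$

Take the network of Lemma 1, and map a string $x_0$ of length $s$ to the input $N=N(s)$, $\alpha=a(x_0)$.

If $x\ne x_0$, then $(\alpha-a(x))^2\ge2^{-2s}$, so $\Phi\le-2^{-2s-2}\le-2^{-p(s)}$. If $x=x_0$, then $\Phi$ has the sign of $\mu(x_0,y)$, and $|\Phi|\ge2^{-p(s)}$. By (1) and Lemma 1, $\overline P_{N,\alpha}(\mathsf q)>1/2$ exactly when $x_0\in L$. QED

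We can also fix $\alpha$, leaving only the domain size in the input. Let *tally* $\mathrm{NP}^{\mathrm{PP}}$ consist of the languages in $\mathrm{NP}^{\mathrm{PP}}$ over a one-letter alphabet. Let $\mathrm{NEXP}^{\mathrm{PP}}$ consist of the languages that fall in $\mathrm{NP}^{\mathrm{PP}}$ when each input $x$ is padded to length $2^{\mathrm{poly}(|x|)}$; thus oracle queries may be exponentially long.

**Theorem 2** *For all rationals $0\le l<u\le1$ there is a basic network for which, with $\alpha=1/2$, the set $\{N:\overline P_{N,1/2}(\mathsf q)>1/2\}$ is complete for tally $\mathrm{NP}^{\mathrm{PP}}$ in unary notation, and complete for $\mathrm{NEXP}^{\mathrm{PP}}$ in binary notation.*

*Proof.* Membership follows from Section 2, with padding in the binary case.

For hardness we use a clocked universal machine, as in [1]. Let $\pi:\mathbb N^3\to\mathbb N$ be the bijection obtained by applying Cantor's pairing polynomial twice. It is at least as large as each argument, and it can be computed and inverted in polynomial time. Let $U$ contain $1^{\pi(e,i,t)}$ when the $e$th deterministic machine, run on the binary numeral of $i$, halts within $t$ steps and outputs a member of E-MAJSAT. Then $U\in\mathrm{NP}^{\mathrm{PP}}$.

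Apply (1) to $U$. Let all three outputs of $C_{s,y}$ be the output of the circuit for $(1^s,y)$, so that $\Phi_{C_{s,y}}=\mu(1^s,y)$. Lemma 1, with $p=p_0$, gives a network such that

$$1^s\in U\iff\overline P_{N(s),1/2}(\mathsf q)>1/2 .$$

Suppose $L$ is in tally $\mathrm{NP}^{\mathrm{PP}}$. Some machine $e$ turns the numeral of $i$ into an E-MAJSAT instance equivalent to $1^i\in L$, within $t(i)$ steps for a polynomial $t$. Map $1^i$ to $N(\pi(e,i,t(i)))$, written in unary.

Suppose $L\in\mathrm{NEXP}^{\mathrm{PP}}$. Let $i$ be the integer with numeral $1x$. Some machine $e$ turns this numeral into an E-MAJSAT instance equivalent to $x\in L$, within $t=2^{\mathrm{poly}(|x|)}$ steps. Map $x$ to $N(\pi(e,i,t))$, written in binary. Both maps take polynomial time. QED

The binary problem remains in $\mathrm{NEXP}^{\mathrm{PP}}$ when an arbitrary network, with unbounded arities, is part of the input, because its propositionalization has exponential size. So a fixed two-variable network is already as hard as the whole language.

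## 4 CONSTRUCTION OF THE NETWORK

An endpoint distribution $P_G$ of a basic network is given by a matrix $G\in\{0,1\}^{D\times D}$, with

$$P_G(\mathsf r(a,b))=l+(u-l)G(a,b).$$

We view $G$ as a directed graph in which loops are allowed. The plan is to make the maximizing $G$ describe a computation and its resulting circuit. There are two obstacles. The query sees only $\mathsf r$, which is a very noisy copy of $G$, and it has only two variables with which to check the computation.

Write $l=l_0/d$ and $u=(l_0+\delta)/d$ with integers $l_0\geq 0$ and $d,\delta\geq1$. Choose $J$ with $2^J>d^2$, and set

$$\eta(a,b)=d\,\mathsf r(a,b)-l_0,\qquad \beta=\delta^2/2^J\in(0,1).$$

Under $P_G$ the integers $\eta(a,b)$ are independent, have absolute value at most $d$, and have mean $\delta G(a,b)$.

For a simple undirected graph $H$, give each assignment $\sigma$ of *spins* $\pm1$ to its vertices the positive weight

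$$\prod_{\{a,b\}\text{ an edge of }H}\bigl(1-\beta\,\sigma(a)\sigma(b)\bigr).$$

Let $\langle\cdot\rangle_H$ denote expectation under the normalized weights; this is an antiferromagnetic Ising model. For a matrix $G$, we write $W_G(\sigma)$ and $\langle\cdot\rangle_G$ for the weight and expectation in the graph of *double arcs* of $G$. That graph has vertex set $D$, and joins $a\neq b$ when $G(a,b)=G(b,a)=1$.

### 4.1 READING A GRAPH THROUGH NOISE

A *term* is built from rational constants and the expressions $[x=y]$, $G(x,y)$ and $\sigma(x)$, using addition, multiplication and summation $\sum_x$ over $D$. Here $[x=y]$ is the indicator of equality. Terms may use any number of variables. A closed term $F$ has a value $F(G,\sigma)$; for instance, $N=\sum_x1$.

We remove the noise by unbiased estimation, as in randomized response [21]. Cancellation between signed contributions is also used in [20].

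**Lemma 2** *For any closed terms $F_0,F_1,F_2$ there is a basic network such that, for all $N$, $\alpha$ and $G$, the number $P_G(\mathsf q)-1/2$ has the same sign as $\sum_jB_j\langle F_j\rangle_G$.*

*Proof.* After renaming bound variables and distributing, each $N\cdot F_j$ is a finite sum of expressions $\sum_{x_1,\dots,x_i}h$, with $i\ge1$ and $h$ free of summations. We can increase $i$ by inserting $\sum_{x_{i+1}}[x_{i+1}=x_1]$. Hence there are a common $k\geq1$ and summation-free terms $h_j$ such that

$$N\cdot F_j=\sum_{\bar a\in D^k}h_j(\bar a).$$

For a tuple $\bar a$, let $A$ be its set of entries, and define

$$g_j(\bar a)=h_j(\bar a)\prod_{\{a,b\}\subseteq A,\ a\ne b}\tfrac12\bigl(1-\beta\,G(a,b)G(b,a)\sigma(a)\sigma(b)\bigr).$$

Fix the pattern of equalities in $\bar a$ and the spins on $A$. Then $g_j(\bar a)$ is a function of the bits $G(a,b)$ with $(a,b)\in A\times A$. It therefore equals a unique multilinear polynomial in these bits, with rational coefficients. Substitute $\eta(a,b)/\delta$ for each $G(a,b)$, and call the result $\hat g_j(\bar a)$. By independence, its mean under $P_G$ is $g_j(\bar a)$.

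The value of $\hat g_j(\bar a)$ depends only on the equality pattern, the spins on $A$, and $\mathsf r$ on $A\times A$. So the $\hat g_j$ take finitely many rational values, from a set that does not depend on $N$. Choose positive integers $\Delta$ and $m$ such that $\Delta\hat g_j$ is always an integer of absolute value at most $2^{m-1}$.

Besides $\mathsf r,\mathsf b_1,\mathsf b_2$, the network has the following fair roots: unary relations $\mathsf s_0,\dots,\mathsf s_k$, binary relations $\mathsf c_0,\dots,\mathsf c_J$, and propositions $\mathsf z_0,\dots,\mathsf z_m$. Put $\sigma(a)=1$ if $\mathsf s_0(a)$ holds, and $\sigma(a)=-1$ otherwise. We define three sentences.

1) The sentence Sel says that each of $\mathsf s_1,\dots,\mathsf s_k$ holds for exactly one element:

$$\bigwedge_{i=1}^k\Bigl(\exists x\,\mathsf s_i(x)\wedge\neg\exists x\exists y\,(x\ne y\wedge\mathsf s_i(x)\wedge\mathsf s_i(y))\Bigr).$$

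When Sel holds, it selects a tuple $\bar a$. Its set of entries $A$ is defined by $\mathsf s_1(x)\vee\dots\vee\mathsf s_k(x)$.

2) Let $\xi(x,y)$ be the integer whose $J+1$ binary digits are $\mathsf c_i(x,y)\oplus\mathsf c_i(y,x)$. The sentence Pairs says that all distinct $x,y$, not both in $A$, pass the test

$$\xi(x,y)<2^J-\eta(x,y)\eta(y,x)\sigma(x)\sigma(y).$$

The test depends on finitely many atoms in $x$ and $y$, so it is a quantifier-free formula. It is symmetric in $x$ and $y$. For distinct $a,b$, the integer $\xi(a,b)$ is uniform on $\{0,\dots,2^{J+1}-1\}$, and the right side is an integer between $0$ and $2^{J+1}$. Given $\sigma$, the pair therefore passes with probability

$$\tfrac12\bigl(1-\beta\,G(a,b)G(b,a)\sigma(a)\sigma(b)\bigr).\tag{2}$$

3) The sentence Head says, when Sel holds, that the integer with binary digits $\mathsf z_1,\dots,\mathsf z_m$ is less than $2^{m-1}+\Delta\hat g_j(\bar a)$, where $j=\mathsf b_1+\mathsf b_2$. This is a fixed Boolean combination of the propositions just named and of the sentences

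$$\exists x\,(\mathsf s_i(x)\wedge\mathsf s_{i'}(x)),\qquad\exists x\exists y\,(\mathsf s_i(x)\wedge\mathsf s_{i'}(y)\wedge\mathsf r(x,y)),\qquad 0\le i,i'\le k,$$

because these reveal everything on which $\hat g_j(\bar a)$ depends. Given $\bar a$, $\sigma$ and $j$, the probability of Head is $\frac12+2^{-m}\Delta\,g_j(\bar a)$.

Now define

$$\mathsf q\equiv(\mathrm{Sel}\wedge\mathrm{Pairs}\wedge\mathrm{Head})\vee(\neg(\mathrm{Sel}\wedge\mathrm{Pairs})\wedge\mathsf z_0).$$

The network is basic. Since $\mathsf z_0$ is fair and occurs nowhere else,

$$P_G(\mathsf q)-\tfrac12=E\left[\mathbf 1_{\mathrm{Sel}\wedge\mathrm{Pairs}}\left(\mathbf 1_{\mathrm{Head}}-\tfrac12\right)\right].$$

Condition on $\bar a$, $\sigma$ and $j$, an event of probability $2^{-(k+1)N}B_j$. Head and the tests of the different unordered pairs then depend on disjoint sets of root atoms, so they are independent. Expression (2) supplies a factor for each pair not contained in $A$, and $g_j$ supplies the factors for the remaining pairs. The conditional expectation is thus $2^{-m}\Delta\,2^{-\binom N2}h_j(\bar a)W_G(\sigma)$. Summing,

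$$P_G(\mathsf q)-\tfrac12=\Delta N\,2^{-m-\binom N2-(k+1)N}\sum_jB_j\sum_\sigma F_j(G,\sigma)W_G(\sigma).$$

Division by the positive number $\sum_\sigma W_G(\sigma)$ proves the claim. QED

### 4.2 CHECKING A COMPUTATION

A *marked graph* is a simple undirected graph with four marked vertices $v_*,v_0,v_1,v_2$, not necessarily distinct. We regard it as a structure with an edge relation $E$ and singleton relations $A_*,A_0,A_1,A_2$. Put

$$\mathrm{cor}_j(H)=\langle\sigma(v_*)\sigma(v_j)\rangle_H .$$

The next proof uses Fagin's theorem and relational Skolemization, following Jaeger [9, 10]. Polynomial expressions in subgraph counts have been used to encode hard problems in extremal graph theory as well [7].

**Lemma 3** *Let $\mathcal K$ be an isomorphism-closed class of marked graphs that is in NP. There are a strictly increasing polynomial $\nu$ with nonnegative integer coefficients, a positive integer $\kappa$, and closed terms $\mathrm{Pen},f_0,f_1,f_2$ with the following properties.*

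*(a) The term $\mathrm{Pen}$ does not involve $\sigma$, and its values are nonnegative integers. Also, $|f_j|\le N^\kappa$.*

*(b) If $\mathrm{Pen}(G)=0$, then some $H\in\mathcal K$, with $n$ vertices, satisfies $N=\nu(n)$ and $\langle f_j\rangle_G=\mathrm{cor}_j(H)$ for all $j$.*

*(c) For each $H\in\mathcal K$ with $n$ vertices, some $G$ on $\nu(n)$ elements satisfies $\mathrm{Pen}(G)=0$ and $\langle f_j\rangle_G=\mathrm{cor}_j(H)$ for all $j$.*

*Proof.* By (F2), $\mathcal K$ is defined by existential quantification over relations, followed by a first-order sentence $Q_1y_1\cdots Q_my_m\,\psi$ with $\psi$ quantifier-free. For each existential $Q_i$, add a relation $Y_i$ of arity $i$. Let $\chi$ be the formula $\bigl(\bigwedge_iY_i(y_1,\dots,y_i)\bigr)\to\psi$. A nonempty structure is in $\mathcal K$ exactly when it has an expansion in which $\chi$ holds for all $y_1,\dots,y_m$, and each $Y_i$ is the graph of a total function of its first $i-1$ arguments.

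Let $\tau$ be the expanded vocabulary without $E$. We may assume that each $T\in\tau$ has arity $r_T\ge1$. Choose pairwise distinct integers $c_T>\max(2,r_T)$, and put

$$\nu(n)=n+\sum_{T\in\tau}c_T\,n^{r_T}.$$

We represent vertices by loops, edges by double arcs, and tuples of $T$ by directed cycles of length $c_T$. Define

$$V(x)=G(x,x),\qquad\tilde E(x,y)=(1-[x=y])\,G(x,y)G(y,x).$$

For $T\in\tau$, write $r=r_T$, $c=c_T$ and $z_{c+1}=z_1$, and define

$$\tilde T(x_1,\dots,x_r)=\sum_{z_1,\dots,z_c}\ \prod_{1\le i<i'\le c}(1-[z_i=z_{i'}])\ \prod_{i=1}^c(1-V(z_i))G(z_i,z_{i+1})\ \prod_{i=1}^rV(x_i)G(z_i,x_i).$$

Obtain $\tilde\chi$ from $\chi$ by replacing each atom with its term, negation with subtraction from 1, and conjunction with multiplication. Consider these integer-valued terms:

1) $N-\nu\bigl(\sum_xV(x)\bigr)$;
2) $\tilde E(x,y)\,(1-V(x)V(y))$;
3) $\tilde T(\bar x)\,(\tilde T(\bar x)-1)$, for each $T\in\tau$;
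4) $V(y_1)\cdots V(y_{i-1})\,\bigl(\sum_{y_i}\tilde Y_i(y_1,\dots,y_i)-1\bigr)$, for each existential $Q_i$;
5) $V(y_1)\cdots V(y_m)\,(1-\tilde\chi)$.

Square each of them, sum it over its free variables, and let Pen be the total. Put

$$f_j=\sum_{x,y}\tilde A_*(x)\tilde A_j(y)\,\sigma(x)\sigma(y).$$

Since $0\le\tilde T\le N^{c_T}$, part (a) holds with $\kappa=2+2\max_Tc_T$.

For (b), suppose $\mathrm{Pen}(G)=0$. Then all the listed terms vanish everywhere. Let $n$ be the number of looped elements. By item 1 we have $N=\nu(n)$, and so $n\ge1$. By items 2 and 3, the terms $\tilde E$ and $\tilde T$ are indicators of relations on the looped elements. By items 4 and 5, these relations form an expansion of some $H\in\mathcal K$. The graph of double arcs is $H$ together with isolated vertices, and $f_j=\sigma(v_*)\sigma(v_j)$. Isolated vertices do not affect this correlation, which proves (b).

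For (c), take a suitable expansion of $H$. Put a loop on each vertex of $H$ and a double arc on each edge. For each $T\in\tau$ and each tuple $(a_1,\dots,a_r)\in T$, add a directed cycle $z_1\to\dots\to z_{c_T}\to z_1$ on new elements, together with the arcs $z_i\to a_i$ for $i\le r$. Add isolated elements until there are $\nu(n)$ elements in all. As $c_T\ge3$, no new double arc appears.

The unlooped elements induce disjoint directed cycles and isolated points. A sequence counted by $\tilde T$ must therefore run around one of the cycles made for $T$. Only the first $r_T<c_T$ elements of that cycle have arcs to looped elements, so the sequence must start at $z_1$. Hence $\tilde T$ is exactly the indicator of $T$. All the listed terms vanish, and $\langle f_j\rangle_G=\mathrm{cor}_j(H)$ as before. QED

### 4.3 FROM CIRCUITS TO CORRELATIONS

The constant $\beta$ may be very small. We compensate by the classical operations of stretching and thickening edges [8], applied to the triangle gadget for not-all-equal constraints [17].

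**Lemma 4** *Given a circuit $C$ with output biases $\mu_0,\mu_1,\mu_2$ and an integer $b\geq 1$, one can construct, in time polynomial in $|C|+b$, a marked graph $H$ with $|\mathrm{cor}_j(H)-\mu_j|\le2^{-b}$ for all $j$.*

*Proof.* Start with a vertex $v_*$ and one vertex for each input and each gate, $n_0$ vertices in all. Mark the outputs as $v_0,v_1,v_2$. A spin assignment gives a vertex the value 1 if its spin equals that of $v_*$, and the value 0 otherwise.

For each gate $w=\mathrm{NOR}(x,y)$, list the triples $(x,y,w)$, $(x,w,v_*)$ and $(y,w,v_*)$. The last two are both nonconstant exactly when $x=1$ or $y=1$ forces $w=0$. The first then rules out $x=y=w=0$. So all three are nonconstant exactly when the gate is evaluated correctly.

List the three pairs of positions of each triple, keeping repetitions. Let $e(\sigma)$ count the listed pairs with equal spins. A nonconstant triple contributes 1 and a constant triple contributes 3. If there are $m$ gates, then $e(\sigma)=3m$ when all are evaluated correctly, and $e(\sigma)\ge3m+2$ otherwise.

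Join the ends of each listed pair by $M$ paths of three edges, each with two new interior vertices. (If the ends coincide, such a path is a triangle.) The result is a simple graph $H$. For a path whose end spins are $\varepsilon$ and $\varepsilon'$,

$$\sum_{s,s'=\pm1}(1-\beta\varepsilon s)(1-\beta ss')(1-\beta s'\varepsilon')=4(1-\beta^3\varepsilon\varepsilon').$$

The marginal distribution of the original spins is therefore proportional to $\theta^{Me(\sigma)}$, where $\theta=(1-\beta^3)/(1+\beta^3)<1$.

It follows that some gate is incorrect with probability at most $2^{n_0}\theta^{2M}$. Each assignment to the inputs arises from exactly two correct spin assignments, and all correct assignments have equal weight. Conditional on correctness, the mean of $\sigma(v_*)\sigma(v_j)$ is thus $\mu_j$. Hence $|\mathrm{cor}_j(H)-\mu_j|\le2^{n_0+1}\theta^{2M}$. Since $\theta$ is a constant, $M=O(n_0+b)$ suffices. QED

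### 4.4 PROOF OF LEMMA 1

Apply Lemma 4 to $C_{s,w}$ with $b=p(s)+1$. Choose a strictly increasing polynomial $n(s)>s$, with nonnegative integer coefficients, that bounds the number of vertices obtained. Add isolated vertices to get a marked graph $H_{s,w}$ with exactly $n(s)$ vertices.

Let $\mathcal K$ consist of all isomorphic copies of these graphs. It is in NP: the number of vertices determines $s$, and one can guess $w$ and an isomorphism. Apply Lemma 3 to $\mathcal K$, and put $N(s)=\nu(n(s))$. Then take the network that Lemma 2 provides for the terms

$$F_j=f_j-(N^\kappa+1)\,\mathrm{Pen}.$$

At domain size $N=N(s)$, the sign of $P_G(\mathsf q)-1/2$ is the sign of

$$\sum_jB_j\langle f_j\rangle_G-(N^\kappa+1)\,\mathrm{Pen}(G).\tag{3}$$

The $B_j$ are nonnegative and sum to one. If $\mathrm{Pen}(G)\ne0$, Expression (3) is negative by Lemma 3(a).

If $\mathrm{Pen}(G)=0$, the graph in Lemma 3(b) has $n(s)$ vertices, because $\nu$ is strictly increasing. So Expression (3) equals $\sum_jB_j\,\mathrm{cor}_j(H_{s,w})$ for some $w$. By Lemma 3(c), this value is attained for every $w$. It differs from $\Phi_{C_{s,w}}(\alpha)$ by at most $2^{-p(s)-1}$. Both implications follow, since $\overline P_{N,\alpha}(\mathsf q)=\max_GP_G(\mathsf q)$. QED

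## 5 THE LIMITS OF HARDNESS

Theorem 1 uses an imprecise relation of arity two, and two ground atoms of probability $\alpha$. Neither number can be lowered unless the polynomial hierarchy collapses. This follows from the next theorem, since such a collapse occurs if an NP-hard problem is in P/poly [11].

**Theorem 3** *Fix a relational credal network $\mathcal N$.*

*(a) If $\mathcal N$ is two-variable and its imprecise roots have arity at most one, then $\overline P_{N,\alpha}(\mathsf q)$ is computable in time polynomial in $N$ and the length of $\alpha$.*

*(b) If its imprecise roots have arity at most one, with any number of variables, then INF($\mathcal N$) is in P/poly.*

*(c) If $\alpha$ is attached to at most one root, and that root has arity zero, then INF($\mathcal N$) is in P/poly.*

*Proof.* For (a) and (b), treat the constantly many endpoint choices for roots of arity zero one at a time. Let $\Gamma$ be the set of ways to pick one endpoint for every imprecise unary root. An endpoint distribution assigns a member of $\Gamma$ to each element of $D$. By symmetry, the probability of $\mathsf q$ depends only on the counts $\bar n=(n_\gamma)_{\gamma\in\Gamma}$. Call it $P_{\bar n}$. There are at most $(N+1)^{|\Gamma|}$ count vectors.

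For (a) we extract these numbers by interpolation, as is done for cardinality constraints [13]. Add unary relations $\mathsf u_\gamma$ with weights $(z_\gamma,1)$, and require that each element satisfy exactly one of them. For each imprecise unary root, add two precise roots, one for each endpoint. Define the original relation at $x$ to copy the one selected by the $\gamma$ with $\mathsf u_\gamma(x)$. Give a root of probability $\pi$ the weights $(\pi,1-\pi)$, and give each defined relation the weights $(1,1)$.

The conjunction of $\mathsf q$, the requirement on the $\mathsf u_\gamma$, and the universal closures of all definitions is a two-variable sentence. The total weight of its models is

$$\sum_{\bar n}\frac{N!}{\prod_\gamma n_\gamma!}\,P_{\bar n}\prod_\gamma z_\gamma^{n_\gamma}.$$

Evaluate this polynomial on $\{1,\dots,N+1\}^\Gamma$ using (F1), interpolate, and return the largest $P_{\bar n}$.

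For (b), each $P_{\bar n}$ is a polynomial in $\alpha$ whose degree and coefficient lengths are polynomial in $N$. The list of these polynomials serves as advice.

For (c), each endpoint distribution makes $P(\mathsf q)$ an affine function of $\alpha$, with rational coefficients of length polynomial in $N$. So $\{\alpha\in[0,1]:\overline P_{N,\alpha}(\mathsf q)\le1/2\}$ is empty or is a closed interval with rational endpoints of polynomial length. This set serves as advice. QED

It also matters that endpoints are chosen atom by atom. Suppose all atoms of $\mathsf r$ in a basic network had to share one probability in $[l,u]$. Then $P(\mathsf q)$ would be a polynomial of degree at most $N^2$ in that probability. It could be found by (F1) and interpolation, and compared with $1/2$ on $[l,u]$ by root isolation, all in polynomial time.

## 6 EXAMPLE: PROJECTIVE PLANES

A small case shows what the maximizing distribution can express. Take $[l,u]=[0.05,0.15]$, the interval given to the binary relation `lives-in` in the *Holmes* network of [3]. We may use $d=20$, $l_0=1$, $\delta=2$ and $J=9$, so that $\beta=1/128$. Put $\rho(x)=\sum_zG(x,z)$ and

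$$\mathrm{Pen}=\sum_x\bigl(\rho(x)^2-\rho(x)+1-N\bigr)^2+\sum_{x,y}(1-[x=y])\Bigl(\sum_zG(x,z)G(y,z)-1\Bigr)^2 .$$

Apply Lemma 2 with $F_0=F_1=F_2=1-2\,\mathrm{Pen}$.

Let $N=n^2+n+1$ with $n\ge2$. The penalty vanishes exactly when every row of $G$ has $n+1$ ones and any two rows share exactly one. Such a $G$ is the incidence matrix of a projective plane of order $n$. The upper probability of $\mathsf q$ therefore exceeds $1/2$ if and only if such a plane exists. With 157 individuals, one inference in this two-variable network decides whether there is a projective plane of order 12.

## 7 CONCLUSION

We have strengthened the $\mathrm{NP}^{\mathrm{PP}}$-completeness of credal inference in two ways. First, it holds for a fixed two-variable network without evidence, given only the domain size and one probability value (Theorem 1). Any positive amount of imprecision in one binary relation suffices, although all precise versions of the network are polynomial. Second, the domain size alone yields complete problems for the tally and exponential versions of the class (Theorem 2). Imprecision in unary relations, by contrast, preserves lifted inference (Theorem 3).

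These results concern exact inference. The networks depend on the chosen interval, and their upper probabilities differ from $1/2$ by exponentially small amounts. The complexity of approximate inference in fixed two-variable credal networks is not settled here.
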